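\documentclass[11pt]{article}

\title{Dimension and the learnability of exp-concave losses\\ in geodesic spaces of non-positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[top=2.5cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\usepackage{hyperref}
\hypersetup{colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}

\begin{document}

\maketitle
\begin{abstract}
We study sequential prediction against all the points of a bounded, complete geodesic space of non-positive curvature, for lower semi-continuous, geodesically exp-concave losses. Existing regret bounds need a Lipschitz constant, a lower curvature bound or a control on volumes. We show that dimension can replace all of these: in dimension $p$, and for a fixed exp-concavity parameter, the regret after $T$ rounds is $O(p^3T^{p/(p+1)}\ln T)$, uniformly over spaces and losses. Finite dimension is also necessary for a sublinear bound to hold uniformly over the bounded convex subsets of a space. The Euclidean rate $p\ln T$, however, fails badly: for every $\e>0$, there are spaces of dimension $O_\e(\ln T)$ on which the regret is at least of order $T^{1-\e}$. The upper bound extends to every mixable game whose decision set is a compact metric space of dimension $p$ and whose losses are continuous and separate points. For such games, polynomial regret can be forced already in dimension six.
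\end{abstract}

\section{Introduction}

On a bounded convex subset of $\R^p$, exp-concave losses can be learned with regret of order $p\ln T$ \citep{Cov91,BluKal99,HazAgaKal07}. Neither the shape of the set nor the slope of the losses appears in this bound. This matters for the logarithmic loss, which is not Lipschitz, and it makes dimension the only relevant measure of complexity. The present paper asks what is left of this principle in NPC spaces, that is, complete geodesic spaces of non-positive curvature in the sense of Alexandrov.

\citet{Par20} brought exponential weights to NPC spaces by replacing averages with barycenters. For finitely many experts, this recovers the Euclidean guarantees. Against a continuum of experts, the bound depends on the mass that a prior gives to the neighborhood of the best point, and dimension says nothing about this mass. A metric tree of diameter two has dimension one and can contain any number of disjoint open unit balls. It is therefore unclear whether dimension implies any sublinear regret bound at all.

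We prove that it does, with rate $T^{p/(p+1)}\ln T$ in bounded NPC spaces of dimension $p$ (Theorem \ref{thm:main}). A sublinear bound holds uniformly over the bounded closed convex subsets of an NPC space exactly when its dimension is finite (Theorem \ref{thm:iff}). On the other hand, no bound of the form $\mathrm{poly}(p)\,T^{\alpha}$, with a fixed $\alpha<1$, holds in all compact NPC spaces (Theorem \ref{thm:npclower}). The upper bound uses only the theorems of Jensen and Helly, so it also covers mixable games with no geodesic structure, under compactness, continuity and separation assumptions. In that generality, a positive power of $T$ cannot be avoided once $p\ge6$ (Theorem \ref{thm:mixlower}).

\subsection{Prediction with constant experts}
\label{subsec:protocol}

Fix a decision set $M$, an outcome set $\mathcal Z$, a horizon $T\ge2$ and a loss $\ell:M\times\mathcal Z\to\R\cup\{+\infty\}$ such that no $\ell(.,z)$ is identically infinite. In round $t$, the forecaster picks $\hat m_t\in M$ and then sees $z_t\in\mathcal Z$. Every point of $M$ counts as a constant expert, so the regret is
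\[R_T:=\sum_{t=1}^T\ell(\hat m_t,z_t)-\inf_{x\in M}\sum_{t=1}^T\ell(x,z_t).\]
It is set to $-\infty$ if the infimum is infinite. We refer to \citet{CesLug06} for background.

\subsection{Exponential weights and earlier bounds}
\label{subsec:ewa}

The game is called $\beta$-mixable \citep{Vov90} if each finitely supported probability measure $P$ on $M$ has a point $b(P)\in M$ with
\begin{equation}
\label{eq:mix}
e^{-\beta\ell(b(P),z)}\ge\int_M e^{-\beta\ell(x,z)}\,\mathrm dP(x)\quad\mbox{for all }z\in\mathcal Z.
\end{equation}
If $M$ is an NPC space and the functions $e^{-\beta\ell(.,z)}$ are geodesically concave and upper semi-continuous, the barycenter of $P$ is such a point. Given a finite set $\Theta$ of experts with predictions $m_{\theta,t}\in M$, the exponentially weighted average (EWA) forecaster plays $b(P_t)$, where $P_t$ gives to $m_{\theta,t}$ a weight proportional to $\exp(-\beta\sum_{s<t}\ell(m_{\theta,s},z_s))$. It satisfies
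\begin{equation}
\label{eq:ewa}
\sum_{t=1}^T\ell(\hat m_t,z_t)\le\min_{\theta\in\Theta}\sum_{t=1}^T\ell(m_{\theta,t},z_t)+\frac{\ln|\Theta|}{\beta},
\end{equation}
see \citet{Vov90} and, for NPC spaces, \citet[Theorem 3.2]{Par20}.

The result closest to ours is due to \citet{Par21}. If $M$ has diameter $D$ and satisfies the measure contraction property with dimension $p$ and Ricci lower bound $\kappa<0$, exponential weights over $M$ have regret
\[O\Big(\frac1\beta\Big(p\ln T+D\sqrt{\tfrac{-\kappa}{p-1}}\Big)\Big).\]
For a fixed space of this kind and large $T$, this is much better than our bound. It gives no guarantee that is uniform over Hadamard manifolds of a given dimension, or even over the discs of the hyperbolic plane. For $L$-Lipschitz convex losses, the usual analysis of the regularized leader, with a squared distance as regularizer, gives regret $O(LD\sqrt T)$ in any NPC space. \citet{SahSha25} obtain curvature-free rates by gradient descent, for Lipschitz losses under the stronger assumption of horospherical convexity. Such bounds do not apply here, because $LD$ is not controlled even for losses with values in $[0,1]$.

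Helly numbers have been used in online learning to compare proper and improper, or deterministic and randomized, learners \citep{HanLivMor21,RamSubTew23}. There, learnability comes from a separate Littlestone-type dimension. Here it has to be deduced from the Helly number itself. Finally, the lower bounds of \citet{HamMoi21} and \citet{CriBou23} in negative curvature exploit limited oracle access. Ours hold when the whole loss function is revealed and computation is free.

\subsection{Organisation of the paper}

Section \ref{sec:geom} isolates the two properties of convex functions that we use. Subsection \ref{subsec:mistake} derives a mistake bound from them, and subsection \ref{subsec:regret} turns it into a regret bound. Lower bounds are stated in subsection \ref{subsec:lower}, followed by a statistical consequence and a discussion. Proofs are collected in Appendix \ref{sec:proofs}.

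\section{Geometric preliminaries}
\label{sec:geom}

\subsection{NPC spaces}

A complete geodesic space $(M,d)$ is an NPC space if, for every $x\in M$ and every geodesic $\gamma:[0,1]\to M$,
\[d^2(x,\gamma(t))\le(1-t)d^2(x,\gamma(0))+td^2(x,\gamma(1))-t(1-t)d^2(\gamma(0),\gamma(1)).\]
Convexity of sets and functions is understood along geodesics. We use the following facts from \citet[Part II]{BriHaf99}. Closed convex subsets and $\ell^2$-products of NPC spaces are NPC. The distance to a closed convex set is a convex function. A closed, connected and locally convex subset is convex. By Reshetnyak's theorem, gluing two NPC spaces along isometric closed convex subsets gives an NPC space in which both pieces are convex.

\subsection{Barycenters and dimension}

A finitely supported probability measure $P$ on an NPC space has a unique barycenter $b(P)$, the minimizer of $x\mapsto\int d^2(x,y)\,\mathrm dP(y)$. Jensen's inequality $g(b(P))\le\int g\,\mathrm dP$ holds for every lower semi-continuous convex $g$ \citep[Theorem 6.2]{Stu03}.

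The dimension of an NPC space is the supremum of the covering dimensions of its compact subsets \citep{Kle99}. It equals one for trees and has its usual value for manifolds and polyhedral complexes. In dimension at most $p$, a finite family of open convex sets has a common point as soon as any $p+1$ of them do \citep[Lemma 2.2]{CapLyt10}. In any NPC space, a family of bounded closed convex sets has a common point as soon as each finite subfamily does \citep[Section 3.1]{CapLyt10}.

\subsection{Convexity classes}

\begin{defi}
\label{def:class}
Let $M$ be a set and $p\ge1$ an integer. A family $\cC$ of real functions on $M$ is a convexity class of rank $p$ if it contains the constants, is closed under sums, finite maxima and multiplication by non-negative scalars, and has the two properties below.
\begin{enumerate}
\item[{\rm(J)}] Each finitely supported probability measure $P$ has a point $b(P)$ such that $g(b(P))\le\int g\,\mathrm dP$ for all $g\in\cC$.
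\item[{\rm(H)}] Any family, finite or not, of sets $\{g\le0\}$ with $g\in\cC$ has a common point provided every subfamily of at most $p+1$ sets has one.
\end{enumerate}
\end{defi}

We write $[x,y]_a:=b((1-a)\delta_x+a\delta_y)$. Applying (H) to nested sublevel sets shows that every function of $\cC$ attains its minimum on every non-empty finite intersection of sets $\{g\le c\}$ with $g\in\cC$.

\begin{lem}
\label{lem:class}
\begin{enumerate}
\item On a bounded NPC space of dimension at most $p$, the lower semi-continuous convex real functions form a convexity class of rank $p$.
\item Consider a $\beta$-mixable game on a compact metric space $M$ of covering dimension at most $p$. Suppose that the functions $-e^{-\beta\ell(.,z)}$ are continuous and separate the points of $M$. Then they all belong to one convexity class of rank $p$.
\end{enumerate}
\end{lem}

\section{Results}
\label{sec:main}

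\subsection{A mistake bound}
\label{subsec:mistake}

Let $\cC$ be a convexity class and $\e>0$. A \emph{position} is a finite set $\Gamma$ of functions of $\cC$ that take values in $[0,1]$ and have a common zero. The \emph{cutting game} starts from the empty position. In each round, a learner proposes $y\in M$. An adversary must then add to $\Gamma$ a function $g$ with $g(y)>\e$, in such a way that $\Gamma$ remains a position. The game stops when this is impossible.

\begin{thm}
\label{thm:mistake}
If $\cC$ has rank $p$ and $0<\e<1$, there is a map $\Gamma\mapsto y(\Gamma)$ with which the learner allows the adversary at most
\[\left(\frac{11(p+1)^2}{\e}\ln\frac{4(p+1)}{\e}\right)^{p}\]
moves.
\end{thm}

In $\R^p$, bounds of this type are proved by showing that a volume decreases. We use instead the fact that, under (H), a convex program has at most $p$ constraints whose removal improves its value. This fact is familiar from scenario optimization \citep{CalCam05}. From an adversary who can play for too long, we extract a program with $p+1$ such constraints. The objective is assembled from moves that the adversary could have played, with rapidly decreasing weights. The constraints are assembled from moves that were played, with increasing tolerances. The increase leaves room to relax an early constraint without violating the later ones.

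\subsection{An EWA forecaster whose regret depends on dimension alone}
\label{subsec:regret}

\begin{thm}
\label{thm:main}
Let $M$ be a bounded NPC space of dimension at most $p$, with $p\ge1$, and let the functions $\ell(.,z)$ be lower semi-continuous.
\begin{enumerate}
\item If every $e^{-\beta\ell(.,z)}$ is geodesically concave, there is a forecaster such that, for all outcome sequences,
\[R_T\le\frac{23(p+1)^3}{\beta}\,T^{\frac{p}{p+1}}\ln T.\]
\item If every $\ell(.,z)$ is geodesically convex with values in $[0,1]$, there is a forecaster such that, for all outcome sequences,
\[R_T\le23(p+1)^2\,T^{\frac{p+1}{p+2}}\ln T.\]
\end{enumerate}
The first bound also holds for the mixable games of Lemma \ref{lem:class}.
\end{thm}

The forecaster is EWA over a finite set of time-varying experts. Each expert runs the learner of Theorem \ref{thm:mistake}, guessing the rounds in which it errs and the loss of the best point in these rounds. The idea of guessing mistakes is due to \citet{BenPalSha09}.

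The diameter does not enter the bounds, and $M$ need not be locally compact. Boundedness cannot simply be dropped: on a half-line, the losses $x\mapsto(1-x/z)_+$, $z>0$, force linear regret.

\subsection{Lower bounds}
\label{subsec:lower}

For a bounded NPC space $K$, let $\mathcal R_T(K)$ be the minimax regret on $K$ when $\beta=1$ and the environment may use every loss allowed in the first statement of Theorem \ref{thm:main}.

\begin{thm}
\label{thm:iff}
Let $M$ be an NPC space, and let $K$ range over its bounded closed convex subsets. If $M$ has finite dimension, then $\sup_K\mathcal R_T(K)=o(T)$. Otherwise, $\sup_K\mathcal R_T(K)\ge T/2$ for all $T$.
\end{thm}

In Euclidean space, regret close to $T$ requires dimension close to $T$. In NPC spaces, logarithmic dimension is enough.

\begin{thm}
\label{thm:npclower}
For every $\e>0$ there is a constant $C_\e$ with the following property. For each $T\ge2$, there are a compact NPC space of dimension at most $C_\e\ln T$ and finitely many continuous losses, with values in $[0,1]$ and with $e^{-\ell(.,z)}$ geodesically concave, such that every forecaster has
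\[R_T\ge T^{1-\e}/C_\e\]
for some outcome sequence.
\end{thm}

In particular, suppose that a bound $A_pT^\alpha$, with $\alpha<1$ independent of $p$, holds for these losses in all compact NPC spaces of dimension at most $p$. Then $A_p$ must grow exponentially with $p$. The exponent in Theorem \ref{thm:npclower} can exceed $1/2$, which is impossible when $LD$ is bounded.

The next result keeps the dimension fixed. It shows that (J) and (H) alone cannot give logarithmic, or even subpolynomial, regret.

\begin{thm}
\label{thm:mixlower}
For every $p\ge6$ there is $c_p>0$ with the following property. For all large $T$, there is a $1$-mixable game with finitely many outcomes on a compact polyhedron of dimension at most $p$, with continuous losses that take values in $[-1,1]$ and separate points, such that every forecaster has
\[R_T\ge c_p\,T^{\frac{p-5}{3(p-3)}}\]
for some outcome sequence.
\end{thm}

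All three lower bounds use random outcome sequences drawn independently of the forecaster. They therefore hold in expectation for randomized forecasters as well.

\subsection{Online-to-batch conversion}

Let $Z,Z_1,\dots,Z_n$ be independent and identically distributed. Run the forecaster of Theorem \ref{thm:main} on the sample with horizon $n+1$, and let $\theta_n$ be the barycenter of its $n+1$ predictions. Theorem 3.4 of \citet{Par20} gives the following. We take $\mathcal Z$ countable to avoid questions of measurability.

\begin{cor}
Let $M$ be a bounded NPC space of dimension at most $p$. Suppose that $\mathcal Z$ is countable, that $\ell$ is bounded and that every $e^{-\beta\ell(.,z)}$ is upper semi-continuous and geodesically concave. Then
\[\esp[\ell(\theta_n,Z)]-\inf_{x\in M}\esp[\ell(x,Z)]\le\frac{23(p+1)^3\ln(n+1)}{\beta\,(n+1)^{1/(p+1)}}.\]
\end{cor}

\subsection{Discussion: On the optimal rate}

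We have not determined the optimal growth in $T$ for a fixed $p$. For mixable games with $p\ge6$, the minimax exponent lies between $(p-5)/(3(p-3))$ and $p/(p+1)$. Theorem \ref{thm:mixlower} is not a statement about geodesically exp-concave losses on a $p$-dimensional NPC space, and we do not know whether those can force polynomial regret for fixed $p$. The spaces of Theorem \ref{thm:npclower} are singular, and we do not claim the same bound for manifolds. Lastly, our forecaster is defined through the value of a game and comes with no computational guarantee.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:class}}

For the first statement, only (H) needs an argument. Take closed convex sets, any $p+1$ of which meet. For each $r>0$, the open $r$-neighborhoods of finitely many of them meet. Hence the closed $r$-neighborhoods of all the sets, for all $r>0$, have the finite intersection property. A common point of these neighborhoods lies in each of the sets.

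For the second statement, take $b$ from \eqref{eq:mix}, and let $\cC$ consist of all continuous $g$ satisfying the inequality in (J). This family has the required closure properties and contains the functions $-e^{-\beta\ell(.,z)}$. Since $C(M)$ is separable, some sequence $h_n=e^{-\beta\ell(.,z_n)}$ already separates points. The function $\Omega:=\sum_{n\ge1}2^{-n}e^{-h_n}$ belongs to $\cC$, takes values in $[0,1]$, and satisfies $\Omega([x,y]_{1/2})<(\Omega(x)+\Omega(y))/2$ for $x\ne y$.

Suppose that (H) fails. By compactness it fails for a finite family. Take a minimal one and merge members by taking maxima. This gives $g_0,\dots,g_{p+1}\in\cC$, points $x_0,\dots,x_{p+1}$ and $\eta>0$ such that $g_i(x_j)\le0$ for $i\ne j$, while $\max_ig_i>\eta$ on $M$. Put $B:=\max_ig_i(x_i)$. For $\lambda$ in the simplex $\Delta$ with $p+2$ vertices, the function
\[\max_i(g_i-B\lambda_i)+\eta\,\Omega\]
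has a unique minimizer $x(\lambda)$. By compactness, $x(\lambda)$ is continuous in $\lambda$. Comparing with $b(\sum_i\lambda_i\delta_{x_i})$ shows that the minimum is at most $\eta$. Hence $g_i(x(\lambda))\le\eta$ whenever $\lambda_i=0$.

The open sets $\{g_i>\eta\}$ cover $M$. As $\dim M\le p$, they can be shrunk to an open cover in which no point lies in all $p+2$ sets. A subordinate partition of unity is a continuous map $\pi:M\to\partial\Delta$. Then $\lambda\mapsto\pi(x(\lambda))$ maps $\Delta$ to $\partial\Delta$ and maps each proper face into itself. Its restriction to $\partial\Delta$ is thus homotopic both to the identity and to a constant, which is impossible.

\subsection{Proof of Theorem \ref{thm:mistake}}

Let $\cA$ be a set of positions and $\Gamma\in\cA$. Let $V_\cA(\Gamma)\in\{0,1,\dots,\infty\}$ be the number of moves that the adversary can force from $\Gamma$ while staying in $\cA$. Formally, $V_\cA(\Gamma)\ge n+1$ if, for every $y$, there is $g$ with $g(y)>\e$, $\Gamma\cup\{g\}\in\cA$ and $V_\cA(\Gamma\cup\{g\})\ge n$. When $V_\cA(\Gamma)$ is finite, the learner has a point at which every reply within $\cA$ lowers the value. It is therefore enough to bound $V_{\cA_0}(\emptyset)$, where $\cA_0$ is the set of all positions.

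\begin{lem}
\label{lem:split}
Let $m\ge1$ and $n\ge0$ be integers, and suppose $V_\cA(\Gamma)\ge mn$. Let $\chi$ be a real function on the positions of $\cA$ containing $\Gamma$, with values in an interval of length $m\eta$. Then one of these positions, $\Gamma'$, satisfies $V_{\cA'}(\Gamma')\ge n$, where
\[\cA':=\{\Gamma''\in\cA:\ \Gamma''\supset\Gamma',\ \chi(\Gamma'')\le\chi(\Gamma')+\eta\}.\]
\end{lem}

\begin{proof}
Otherwise, from every such $\Gamma'$, the learner can ensure that within $n$ moves the game stops, leaves $\cA$, or raises $\chi$ by more than $\eta$. The last event cannot occur $m$ times in succession. Hence the adversary cannot make $mn$ moves within $\cA$.
\end{proof}

Set
\[a:=\frac{\e}{2(p+1)^2},\qquad m:=\left\lceil\frac{\ln(4(p+1)/\e)}{\ln(1+a/4)}\right\rceil,\qquad n_{p+1}:=0,\qquad n_{j-1}:=1+mn_j.\]
We have $n_0\le(m+1)^p$, and this is at most the bound in the theorem because $\ln(1+a/4)\ge a/5$. Assume for a contradiction that $V_{\cA_0}(\emptyset)\ge n_0$. Write $G_\Gamma:=\max_{g\in\Gamma}g$, with $G_\emptyset:=0$.

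\paragraph{Construction of a convex program.}
Start from $\Gamma_0=\emptyset$, $\Phi_0=0$ and $w_1=1$. For $j=1,\dots,p+1$, we construct a set $\cA_j\subset\cA_{j-1}$, a position $\Gamma_j\in\cA_j$ contained in every member of $\cA_j$, a function $F_j\in\cC$ with values in $[0,1]$, a point $y_j$ and a weight $w_{j+1}$. With the notation
\[Q_j:=\{G_{\Gamma_j}\le ja\},\qquad Q^j:=Q_1\cap\dots\cap Q_j,\qquad\Phi_j:=\Phi_{j-1}+w_jF_j,\qquad\varphi_j:=\min_{Q^j}\Phi_j,\]
where $Q^0=M$, they will have the following properties.
\begin{enumerate}
\item[(a)] $V_{\cA_j}(\Gamma_j)\ge n_j$.
\item[(b)] For each $\Gamma\in\cA_j$, some $x\in Q^j$ has $G_\Gamma(x)\le ja$ and $\Phi_j(x)\le\varphi_j+w_{j+1}$.
\item[(c)] $y_j\in Q^{j-1}$, $\ \Phi_j(y_j)=\varphi_j-4w_{j+1}/a$ and $0<w_{j+1}\le w_j/2$.
\end{enumerate}
The sets $Q^j$ are non-empty, since they contain the common zeros of $\Gamma_j$. Properties (a) and (b) hold for $j=0$. Suppose that they hold for $j-1$.

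Consider the functions $g$ with $\Gamma_{j-1}\cup\{g\}\in\cA_{j-1}$ and $V_{\cA_{j-1}}(\Gamma_{j-1}\cup\{g\})\ge mn_j$. By (a), the corresponding sets $\{g\le\e\}$ have no common point. By (H), there are such functions $g_0,\dots,g_p$, not necessarily distinct, with $\max_ig_i>\e$ on $M$. Define
\[\mu_i:=\min_{Q^{j-1}}\big(\Phi_{j-1}+w_j\max(0,g_0,\dots,g_i)\big),\qquad-1\le i\le p.\]
Then $\mu_{-1}=\varphi_{j-1}$ and $\mu_p\ge\varphi_{j-1}+w_j\e$. Choose $i\ge0$ with $\mu_i-\mu_{i-1}\ge w_j\e/(p+1)$. Put $F_j:=\max(0,g_0,\dots,g_{i-1})$, and let $y_j$ minimize $\Phi_j$ on $Q^{j-1}$, so that $\Phi_j(y_j)=\mu_{i-1}$.

For $\Gamma\in\cA_{j-1}$ containing $\Gamma_{j-1}\cup\{g_i\}$, let
\[\gamma(\Gamma):=\min\{\Phi_j(x):x\in Q^{j-1},\ G_\Gamma(x)\le ja\}-\Phi_j(y_j).\]
At any feasible $x$ we have $\max(F_j,g_i)\le F_j+ja$, and therefore $\Phi_j(x)\ge\mu_i-w_j(p+1)a$. On the other hand, the point given by (b) for $j-1$ is feasible and has $\Phi_j\le\varphi_{j-1}+2w_j\le\Phi_j(y_j)+2w_j$. Thus
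\[\frac{w_j\e}{2(p+1)}\le\gamma(\Gamma)\le2w_j.\]
Apply Lemma \ref{lem:split} to $\cA_{j-1}$ and $\Gamma_{j-1}\cup\{g_i\}$, with $n=n_j$, $\chi=\ln\gamma$ and $\eta=\ln(1+a/4)$. Call the resulting position and set $\Gamma_j$ and $\cA_j$, and put $w_{j+1}:=a\gamma(\Gamma_j)/4$. Property (a) is the conclusion of the lemma. Since $\gamma(\Gamma_j)=\varphi_j-\Phi_j(y_j)$, property (c) holds. Every $\Gamma\in\cA_j$ contains $\Gamma_j$ and has $\gamma(\Gamma)\le\gamma(\Gamma_j)+w_{j+1}$, which gives (b).

\paragraph{Every constraint is needed.}
Fix $1\le j\le p+1$. Since $\Gamma_{p+1}\in\cA_j$, property (b) gives $x\in Q^j$ with $G_{\Gamma_{p+1}}(x)\le ja$ and $\Phi_j(x)\le\varphi_j+w_{j+1}$. Let $x_j:=[x,y_j]_a$. By (J), $x_j\in Q^{j-1}$ and $G_{\Gamma_{p+1}}(x_j)\le(j+1)a$. Hence $x_j\in Q_k$ for every $k\ne j$. By (J) and (c),
\[\Phi_j(x_j)\le\varphi_j+w_{j+1}-4w_{j+1}.\]
Moreover, $\Phi_{p+1}\le\Phi_j+2w_{j+1}$, because the weights decrease geometrically. Therefore
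\[\Phi_{p+1}(x_j)\le\varphi_j-w_{j+1}\le\varphi_{p+1}-w_{p+2}.\]
Now consider the $p+2$ sets $Q_1,\dots,Q_{p+1}$ and $\{\Phi_{p+1}\le\varphi_{p+1}-w_{p+2}\}$. We have shown that any $p+1$ of them meet. By definition of $\varphi_{p+1}$, they have no common point. This contradicts (H).

\subsection{Proof of Theorem \ref{thm:main}}

Let $\cC$ be the class given by Lemma \ref{lem:class}. For the first statement, let $h_t$ be $e^{-\beta\ell(.,z_t)}$ divided by its maximum, which is attained and positive. Put $f_t:=1-h_t$ and $r:=p+1$. For the second statement, put $f_t:=\ell(.,z_t)$ and $r:=p+2$. In both cases $f_t\in\cC$ takes values in $[0,1]$. Let
\[\e:=11(p+1)^2\,T^{-1/r}\ln T,\qquad N:=\lfloor T^{p/r}\rfloor.\]
We have $4(p+1)/\e\le T$, so the learner of Theorem \ref{thm:mistake} allows at most $N$ moves. If $\e\ge1$, any learner does.

An expert $\theta$ is a set of at most $N$ pairs $(t,c)$, where the rounds $t\le T$ are distinct and each $c$ is a multiple of $\e$ in $[0,1+\e)$. Hence $|\Theta|\le(1+T(T+2))^N\le T^{4N}$. The expert maintains a position $\Gamma$, initially empty, and proposes $y_{\theta,t}:=y(\Gamma)$ in round $t$. If $(t,c)\in\theta$, it then adds $(f_t-c)_+$ to $\Gamma$, provided the result is a position.

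Fix an outcome sequence and $x\in M$. Let $c_t$ be the least multiple of $\e$ with $c_t\ge f_t(x)$. Run the learner, adding $(f_t-c_t)_+$ exactly when it exceeds $\e$ at the proposed point. All these functions vanish at $x$, so this happens at most $N$ times. The run is therefore reproduced by some $\theta\in\Theta$, for which
\begin{equation}
\label{eq:cover}
f_t(y_{\theta,t})\le f_t(x)+2\e\quad\mbox{in all but at most $N$ rounds.}
\end{equation}

\paragraph{First statement.}
Consider all $h:M\to[0,1]$ with $-h\in\cC$ and $\max h=1$. Any $p+1$ of the sets $\{h\ge1/(p+1)\}$ contain $b(P)$, where $P$ is uniform on maximizers of these $p+1$ functions. By (H), some $x_0$ lies in all of them. Let $\tau:=2(p+1)\e$, and let expert $\theta$ predict $m_{\theta,t}:=[y_{\theta,t},x_0]_{\tau/(1+\tau)}$. Then
\[h_t(m_{\theta,t})\ge\frac{h_t(y_{\theta,t})+2\e}{1+\tau}.\]
For the expert of \eqref{eq:cover}, the numerator is at least $h_t(x)$ in all but $N$ rounds, and at least $h_t(x)/T$ in every round. By \eqref{eq:ewa},
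\[\beta R_T\le\tau T+N\ln T+4N\ln T\le23(p+1)^3\,T^{\frac p{p+1}}\ln T.\]

\paragraph{Second statement.}
Use the predictions $y_{\theta,t}$ directly. By (J), the loss at the barycenter is at most the weighted average of the experts' losses. With a tuned learning rate, exponential weights therefore have regret at most $\sqrt{(T/2)\ln|\Theta|}$ against the experts \citep[Theorem 2.2]{CesLug06}. Thus $R_T\le2\e T+N+\sqrt{2TN\ln T}$, which gives the claim.

\subsection{Proof of Theorem \ref{thm:iff}}

The first assertion follows from Theorem \ref{thm:main}. Suppose that $\dim M\ge T$. By \citet[Theorem 7.1]{Kle99}, $\R^T$ is an ultralimit of rescaled subsets of $M$; see also \citet[Section 3.1]{CapLyt10}. After rescaling $M$, any finite subset of $\R^T$ can thus be reproduced in $M$ with arbitrarily small errors on distances. Apply this to the points $\sigma\in\{-1,1\}^T$ and $\pm Le_t$, where $(e_t)$ is the canonical basis and $L$ is large. With $\eta=1/10$, we obtain points $x_\sigma,a_t^\pm\in M$ such that
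\[d(a_t^+,a_t^-)\ge2L-\eta,\qquad d(x_\sigma,a_t^\pm)\le L\mp\sigma_t+\eta.\]
The functions $h_t^\pm:=L+1+\eta-d(.,a_t^\pm)$ are concave. The set $K$ on which they are all non-negative is bounded, closed and convex, and it contains every $x_\sigma$. Draw $\sigma$ uniformly, and use the loss $-\ln h_t^{\sigma_t}$ in round $t$. We have $h_t^{\sigma_t}(x_\sigma)\ge2$, whereas $h_t^++h_t^-\le2+3\eta$ everywhere. The expected regret is at least $T\ln(4/2.3)\ge T/2$.

\subsection{Proof of Theorem \ref{thm:npclower}}

For $R\ge1$, an \emph{$(n,R)$-system} consists of a compact NPC space $Y$, points $y_l\in Y$ for $l\in\{0,1\}^n$, and continuous convex functions $f_w:Y\to[0,R]$, indexed by the non-empty binary words of length at most $n$, such that
\[f_{w0}+f_{w1}\ge1\quad\mbox{for }0\le|w|<n,\qquad f_w(y_l)=0\quad\mbox{when $l$ extends $w$}.\]
The interval $[0,1]$, with $f_0(y)=y$ and $f_1(y)=1-y$, is a $(1,1)$-system. A product of $m$ copies of a system multiplies both $n$ and the dimension by $m$. The next lemma achieves the same gain in $n$ at an additive cost in dimension.

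\begin{lem}
\label{lem:amplify}
Let $m\ge2$. If there is an $(n,R)$-system of dimension $q$, there is an $(mn,84R)$-system of dimension at most $q+2m$.
\end{lem}

To deduce the theorem, fix an integer $m\ge\max(2,84^{1/\e})$ and apply the lemma $k=\lfloor\log_mT\rfloor$ times. This gives a system with $T/m\le n\le T$, with $R=84^k\le T^\e$ and with dimension at most $1+2mk$. Draw $l$ uniformly. In round $t\le n$, use the loss $-\ln(1-f_w/(2R))$, where $w$ is the prefix of $l$ of length $t$. Use the zero loss afterwards. These losses have the required properties and vanish at $y_l$. Since $-\ln(1-u)\ge u$, each of the first $n$ rounds costs the forecaster at least $1/(4R)$ in expectation. The expected regret is at least $T^{1-\e}/(4m)$.

\begin{proof}[Proof of Lemma \ref{lem:amplify}]
\emph{The space.} Let $\rho:=1/(2m)$. Rescale $Y$ so that its diameter is at most $\rho^2/(24R)$; this does not affect convexity. Put $\hat Y:=Y\times[0,\rho]$ and fix $o\in Y\times\{0\}$. Let $H_l$ be the geodesic segment from $o$ to $\hat y_l:=(y_l,\rho)$. Let $S$ be a star with one leg of length $3$ for each $l\in\{0,1\}^n$. Write $|s|$ for the distance from $s\in S$ to the center, $e_l$ for the end of leg $l$, and $S_w$ for the union of the legs $l$ that extend $w$.

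For $1\le i\le m$, let $X_i$ be the set of tuples $(x_j,s_j)_{i\le j\le m}$ in $(\hat Y\times S)^{m-i+1}$ such that, for each $j$,
\begin{itemize}
\item if $s_j$ lies on leg $l$ and $|s_j|>1$, then $x_j\in H_l$;
\item if $|s_j|<2$, then $x_k=o$ for all $k>j$.
\end{itemize}
Thus, at any point, at most one copy of $\hat Y$ is fully available. Give $X_i$ its length metric, and let $B_i\subset X_i$ be the set where all the $x_j$ equal $o$. The set $B_i$ is isometric to $S^{m-i+1}$ and is the image of a $1$-Lipschitz retraction. Let $X_{m+1}=B_{m+1}$ be a point. Then $X_i$ is obtained from
\[X_i^0:=\hat Y\times\{|s|\le1\}\times B_{i+1}\]
by attaching, for each $l$, first $H_l\times[1,2]\times B_{i+1}$ and then $H_l\times[2,3]\times X_{i+1}$. The gluing sets are $H_l\times\{1\}\times B_{i+1}$ and $H_l\times\{2\}\times B_{i+1}$. By downward induction and Reshetnyak's theorem, $X_i$ is a compact NPC space in which $B_i$ is convex, and $\dim X_i\le q+2(m-i+1)$. The new space is $X:=X_1$.

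Any point of $X$ can be joined to $B_1$ by moving $x_m,\dots,x_1$ to $o$ along geodesics, with the $s_j$ fixed. This path has length at most $2m\rho=1$. Hence the closed sets
\[E_{i,w}:=\{s_i\in S_w\},\qquad D_{i,l}:=\{s_i=e_l\}\]
are connected, and each lies within distance $7$ of every point of $X$. At their boundary points, $|s_i|$ is $0$ or $3$. Near such a point, $X$ is a product with a neighborhood of $s_i$ in $S$ as one factor. These sets are therefore locally convex, hence convex.

\medskip
\emph{An auxiliary function.} Writing $x_i=(y,r)$, define on $X_i$
\[\Psi_{i,w}:=\max\{f_w(y),\,2R(1-r/\rho)\}+\tfrac1{12}\,d(.,X_i^0).\]
Since $d(.,X_i^0)\le3$, we have $0\le\Psi_{i,w}<3R$. This function is convex on $X_i^0$. It is also convex on the part attached along each leg $l$, which is a product with $H_l$ as one factor. We claim that it remains convex across the wall $H_l\times\{1\}\times B_{i+1}$ when $l$ extends $w$.

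Near the wall, we may discard the product factor $B_{i+1}$, and $d(.,X_i^0)=(|s_i|-1)_+$. It suffices to consider a unit speed geodesic that leaves $X_i^0$ through a single point $x\in H_l$ of the wall, and to show that the slope of $\Psi_{i,w}$ does not decrease there. If $x=\hat y_l$, this holds because $\Psi_{i,w}$ vanishes at the crossing. Otherwise $x$ has parameter $t<1$ on $H_l$, where $f_w\le R(1-t)<2R(1-t)$. So the maximum equals $2R(1-r/\rho)$ near $x$.

Let $\alpha$ be the angle between $H_l$ and the $r$-direction, so that $\sin\alpha\le\rho/(24R)$. Before the crossing, let $u$ be the velocity of $r$ and $v$ the speed in $Y$; then $u^2+v^2\le1$. After it, let $\xi$ be the velocity along $H_l$ and $\zeta=\sqrt{1-\xi^2}$ that of $|s_i|$. Sliding the crossing point by $\tau$ along $H_l$ changes the length of the path by at most
\[\tau(u\cos\alpha-\xi)+|\tau|v\sin\alpha+O(\tau^2).\]
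Minimality gives $|\xi-u\cos\alpha|\le v\sin\alpha$. If $x=o$, only $\tau>0$ is allowed, but then $u\le0\le\xi$ supplies the missing inequality. Write $\xi=u\cos\alpha+v'\sin\alpha$ with $|v'|\le v$. The jump in the velocity of $r$ is
\[\xi\cos\alpha-u=(v'\cos\alpha-u\sin\alpha)\sin\alpha\le\sqrt{u^2+v'^2-\xi^2}\,\sin\alpha\le\zeta\sin\alpha.\]
The slope of $\Psi_{i,w}$ therefore jumps by at least $\zeta(1/12-2R\sin\alpha/\rho)\ge0$. This proves the claim.

\medskip
\emph{The new system.} Write a non-empty word of length at most $mn$ as $W=l_1\cdots l_{i-1}w$, with $|l_j|=n$ and $1\le|w|\le n$. View $\Psi_{i,w}$ as a function on $X$ and put
\[F_W:=\max\Big\{\Psi_{i,w},\ 6R\,d(.,E_{i,w}),\ 6R\max_{j<i}d(.,D_{j,l_j})\Big\}\le42R,\]
where the last entry is omitted if $i=1$. Where the first entry is not maximal, $F_W$ agrees locally with a convex function. Where it is maximal, all the distances are below $1/2$. Then $|s_j|>2$ for $j<i$, so $X$ is locally a product with factor $X_i$. Moreover, if $|s_i|=1$, then $s_i\in S_w$. By the claim, $\Psi_{i,w}$ is convex near such a point. Hence $F_W$ is locally convex, and so convex.

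Clearly $F_{W0}+F_{W1}\ge1$. At the point $(\hat y_{l_j},e_{l_j})_{j\le m}$, we have $F_W\le1/4$ for every prefix $W$ of $l_1\cdots l_m$. These points and the functions $2(F_W-1/4)_+$ form an $(mn,84R)$-system.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mixlower}}

We define convex functions on an NPC space of high dimension, and show that every point is dominated by one from a set of dimension at most $p$. Let $k:=p-4\ge2$, let $N\ge1$ be an integer, and put $A:=\lceil(6400N^3)^{1/(k-1)}\rceil$.

\paragraph{The functions.}
Let $\mathbb T$ be the rooted binary tree of depth $N$ with edges of unit length, and let $\mathbb T_u$ be the subtree rooted at a vertex $u$. For $s\in\mathbb T$, put $r_u(s):=d(s,u)$ if $s\in\mathbb T_u$, and $r_u(s):=0$ otherwise. For a probability measure $\lambda$ on the leaves, let $\lambda_u$ be the mass below $u$. For each child $w$ of a vertex $u$, define
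\[f_w(s,\lambda):=\max\big\{(A+1)\,d(s,\mathbb T_u),\ 1-\lambda_w+A(1-\lambda_u)\big\}+A^{-k}\Pi(s,\lambda),\]
where $\Pi(s,\lambda):=\sum_v(r_v(s)-\lambda_v)_+$, the sum being over all vertices other than the root. These functions are convex on the product of $\mathbb T$ with the simplex. We have $\Pi\le N^2$ and $0\le f_w\le5NA$. If $w,w'$ are siblings, then $f_w+f_{w'}\ge1$.

\paragraph{Reduction of the dimension.}
Suppose that $s$ lies on the edge $[u_j,u_{j+1}]$ of a path $u_0,\dots,u_N$ from the root to a leaf. Let $t_i:=\lambda_{u_i}-\lambda_{u_{i+1}}$ be the mass that leaves the path at $u_i$, with $t_N:=0$. For $u\notin\{u_0,\dots,u_{j+1}\}$ we have $d(s,\mathbb T_u)\ge1$, so the first entry of the maximum dominates. Also, only $u_1,\dots,u_j$ contribute to $\Pi$. Hence the vector $(f_w)_w$ is a piecewise affine function of $s$ and $t_0,\dots,t_{j+1}$.

Call $(s,\lambda)$ sparse if, for some edge containing $s$, at most $k$ of $t_0,\dots,t_{j-2}$ are positive. Let $M$ be the set of vectors $(f_w(s,\lambda))_w$ with $(s,\lambda)$ sparse. It is a finite union of polytopes of dimension at most $k+4=p$.

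We claim that every vector $(f_w(s,\lambda))_w$ is coordinatewise at least some member of $M$. Suppose that $t_{i_0},\dots,t_{i_k}>0$, with $i_0<\dots<i_k\le j-2$. For $0\le\nu\le k$, remove $A^\nu\tau$ from the mass leaving at $u_{i_\nu}$, and put it on the leaf $u_N$. Choose $\tau>0$ as large as possible, so that one of these $t_i$ vanishes. No term of $\Pi$ increases. The term of $v=u_{i_k+1}$ decreases by at least $A^k\tau$, since $r_v(s)\ge1$. So $A^{-k}\Pi$ decreases by at least $\tau$.

The maximum in $f_w$ can increase only if $w$ is the child of some $u_{i_\nu}$ that is off the path. For $\nu=0$, it increases by at most $\tau$. For $\nu\ge1$, the mass $\lambda_w$ falls by $A^\nu\tau$ while $\lambda_{u_{i_\nu}}$ rises by at least $A^{\nu-1}\tau$, so it does not increase. Thus no $f_w$ increases. Repeating the operation proves the claim.

\paragraph{The game.}
Put $\eta:=1/(10NA)$. The outcomes are the non-root vertices $w$, with
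\[\ell(x,w):=-\ln h(x,w),\qquad h(x,w):=1+\eta(1/2-x_w)\in[1/2,3/2],\]
together with one outcome of zero loss. These losses are continuous and separate the points of $M$. The game is $1$-mixable: apply Jensen's inequality to the functions $f_w$, and then the claim.

Draw a leaf $\sigma$ uniformly, with path $u_0,\dots,u_N$. For each $i=0,\dots,N-1$ in turn, play $n:=32/\eta^2$ rounds. In these rounds the outcomes are independent given $\sigma$. They equal $u_{i+1}$ with probability $q:=1/2+\eta/4$, and its sibling otherwise. Let $\mathsf H$ denote the binary entropy in nats.

Since $h(x,w)+h(x,w')\le2$ for siblings, $h(x,.)/2$ is a sub-probability on the two possible outcomes. Condition on $u_i$ and on the earlier blocks. The forecaster's expected loss in block $i$ is then at least the entropy of its outcomes minus $n\ln2$. This equals $n\mathsf H(q)+I-n\ln2$, where $I$ is the mutual information between $u_{i+1}$ and these outcomes. By Hoeffding's inequality, a majority vote recovers $u_{i+1}$ with error probability at most $e^{-n\eta^2/8}=e^{-4}$. By Fano's inequality, $I\ge\ln2-\mathsf H(e^{-4})\ge0.6$.

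The pair $(\sigma,\delta_\sigma)$ is sparse. Its coordinates at $u_{i+1}$ and at the sibling of $u_{i+1}$ exceed $0$ and $1$, respectively, by at most $N^2A^{-k}$. Its expected loss in the block is therefore at most
\[n\mathsf H(q)-n\ln2+2n\eta N^2A^{-k},\]
and the last term equals $640N^3A^{1-k}\le0.1$. Hence the expected regret is at least $N/2$. The number of rounds is
\[Nn=3200N^3A^2\le C_pN^{\frac{3(p-3)}{p-5}}.\]
Take the largest $N$ for which the right-hand side is at most $T$, and use the zero loss in the remaining rounds. This completes the proof.

\end{document}
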